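# Deterministic Discrete Gradients of Convex Functions: Exponential Lower Bounds for Fixed Stencils and the Sharp Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete-gradient methods, including the matrix conjugate subgradient method of Kimiaei, Babaie-Kafaki and Aminifard, assume that a vector computed from $n+2$ function values lies near the Goldstein subdifferential. We study the cost of guaranteeing this deterministically, from exact values, for convex $1$-Lipschitz functions of $n$ variables. A fixed stencil of subexponential size has worst-case error at least $1-o(1)$, however its values are processed, while the zero vector has error at most $1$. Suppose instead that $N$ points can be evaluated per round, where $N\to\infty$ and $\ln N=o(n)$. For each fixed error $\delta\in(0,1)$, we prove that the optimal number of rounds is $(1+o(1))\,n\ln(1/\delta)/\ln N$. In the same regime, finding a Goldstein stationary point with small fixed tolerances takes $\Theta(n/\ln N)$ rounds when the initial level set lies in the unit ball.

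*AMS Subject Classification: 90C56, 90C60, 65K05.*

## 1 Introduction

Finite differences are attractive because their evaluation points are known in advance. A single batch of about $n$ values stands in for a gradient, and the whole batch can be evaluated in parallel.

The **discrete gradient** of Bagirov, Karasözen and Sezer [3] carries this idea over to nonsmooth functions. Kimiaei, Babaie-Kafaki and Aminifard [9] combine it with a matrix conjugate subgradient direction and a line search that enriches a sampled model. Their convergence theorem requires this model to lie near the Goldstein subdifferential. They impose the requirement through their Assumption (A2), and they point out that Lipschitz continuity does not imply it.

It is natural to ask whether a better formula could make the assumption unnecessary, at least for convex functions. One might use a larger stencil, nonlinear processing of the values, or several rounds of enrichment. Earlier work on this question is of two kinds.

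- **Constructions and counterexamples.** Khan and Yuan [8] obtain a subgradient of a bivariate function from four directional derivatives. Audet and Hare [1] reconstruct polyhedral subdifferentials from directional derivatives. Riis et al. [18, Example 2.5] show that one particular formula, the Itoh–Abe discrete gradient, is inconsistent on a convex function. Lee, Sidford and Vempala [12] approximate a subgradient of a convex function from one batch of $O(n)$ *randomly placed* points.

- **Oracle lower bounds.** Kornowski [10] and Ding and Yuan [5] prove exponential lower bounds for deterministic Goldstein stationarity on nonconvex functions. The parallel lower bounds for convex minimization in [4, 15] allow subgradient queries, so at fixed accuracy they cannot grow with $n$. The recent bounds for exact function values in [6] count total evaluations. A bound of order $n$ on that total does not exclude a single batch of polynomial size.

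These results leave open whether a deterministic stencil of polynomial size can be consistent on all convex Lipschitz functions. We show that it cannot, and we determine how much adaptivity is needed.

### 1.1 Our Contribution

Consider deterministic methods that evaluate a convex $1$-Lipschitz function exactly, in $r$ rounds of at most $N$ points. The goal is a vector within distance $\delta\in(0,1)$ of the Goldstein subdifferential.

- Every such method satisfies $r\ln(N+1)\ge(1-\delta)^2n/25$. Thus a bounded number of rounds requires exponentially many points. The hard functions are finite maxima of affine functions (Theorem 1 and Corollary 1).

- For fixed $\delta$, with $N\to\infty$ and $\ln N=o(n)$, the optimal number of rounds is
$$(1+o(1))\,\frac{n\ln(1/\delta)}{\ln N}$$
(Theorem 3). Batches as large as a discrete gradient therefore need order $n/\ln n$ rounds to produce one consistent vector.

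- For $n\ge4$ and $\delta\le n^{-8}$, the smallest consistent fixed stencil has size $N$ with $\ln(N+1)=\Theta(n\ln(1/\delta))$ (Theorem 2 and Corollary 3).

- Letting the discretization parameter tend to zero does not help. For $n\ge5$, every local one-round formula with a bounded number of points violates (A2) on some convex function (Corollary 2).

- For the same batch sizes as in the second item, Goldstein stationarity with small fixed tolerances takes $\Theta(n/\ln N)$ rounds when the initial level set lies in the unit ball (Theorem 4).

To our knowledge, these are the first lower bounds for these convex problems that force the number of rounds to grow with $n$ at fixed accuracy, for every polynomial batch size.

The lower bounds use a resisting oracle in the sense of [16]. It answers each batch with a power diagram having prescribed cell volumes, a tool due to Aurenhammer, Hoffmann and Aronov [2]. Theorem 2 also uses random projections that preserve volumes, as in Magen [13].

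The upper bound uses nested scales, as in lexicographic differentiation [17], to simulate matching pursuit [14] on an unknown subgradient. Greedy encoders of this type are known to attain optimal rates in lossy compression [20].

### 1.2 Organization of the Study

Section 2 defines the model and the cells attached to function data. Section 3 proves the lower bound on rounds. Section 4 treats fixed stencils and Assumption (A2). Section 5 gives the matching algorithm, Section 6 treats stationarity, and Section 7 concludes.

## 2 Preliminaries

We first define the methods under study, and then reduce lower bounds to a question about convex partitions of a ball.

### 2.1 Problem Formulation

Throughout, $n\ge2$, norms are Euclidean, balls are closed, and $B=B(0,1)$. Let $\mathcal F_n$ be the class of convex $1$-Lipschitz functions on $\mathbb R^n$. The **Goldstein subdifferential** is
$$\partial_\varepsilon f(x):=\operatorname{cl\,conv}\bigcup_{y\in B(x,\varepsilon)}\partial f(y).$$

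**Methods.** An **$(r,N)$-method**, with $r,N\ge1$, is a deterministic procedure with at most $r$ rounds. In each round it chooses at most $N$ points of $\mathbb R^n$, using all earlier answers, and receives the exact values of $f$ at those points. It finally returns a vector. Its computations and the locations of its points are unrestricted. A **fixed stencil** is the case $r=1$.

**Consistency.** Given $x$ and $\varepsilon>0$, a method is **$\delta$-consistent** if its output $v$ satisfies
$$\operatorname{dist}(v,\partial_\varepsilon f(x))\le\delta\qquad\text{for every }f\in\mathcal F_n.$$
This asks for only one good vector, whereas the consistency inclusion in [9] concerns the whole sampled model. The output $v=0$ is $1$-consistent, so we take $\delta\in(0,1)$.

Let $R(n,N,\delta)$ be the least $r$ for which a $\delta$-consistent $(r,N)$-method exists. Let $S(n,\delta)$ be the least size of a $\delta$-consistent fixed stencil. Replacing $f$ by $f(x+\varepsilon\,\cdot)/\varepsilon$ shows that neither quantity depends on $x$ or $\varepsilon$.

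**Opposite pairs.** Let $\gamma>0$. Two functions $f_+,f_-\in\mathcal F_n$ form a **$\gamma$-opposite pair** if they are finite maxima of affine functions, vanish at $0$, and there is a unit vector $u$ such that
$$\pm g^\top u\ge\gamma\qquad\text{for all }y\in\mathbb R^n,\ g\in\partial f_\pm(y).$$

A method **confuses** the pair if it receives the same answers on both functions. Its common output $v$ then satisfies $\pm v^\top u\le0$ for one of the signs. For that sign,
$$\operatorname{dist}(v,\partial_\varepsilon f_\pm(x))\ge\gamma\qquad\text{for all }x\text{ and }\varepsilon.\tag{2.1}$$

### 2.2 Cells of Function Data

Consider finitely many data $(x_i,F_i)$, $i\in I$, with distinct points $x_i$, including $(x_0,F_0)=(0,0)$. The **cell** of $x_i$ is the compact convex set
$$Q_i:=\{p\in B:\ F_i+p^\top(x_j-x_i)\le F_j\ \text{ for all }j\in I\}.$$
Equivalently, $Q_i$ is the part of $B$ on which the index $i$ maximizes $p^\top x_i-F_i$.

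**Lemma 1 (Interpolation).** *If $p_i\in Q_i$ for every $i$, then*
$$f(x):=\max_{i\in I}\{F_i+p_i^\top(x-x_i)\}$$
*belongs to $\mathcal F_n$, interpolates the data, and has all its subgradients in $\operatorname{conv}\{p_i\}$. In particular, suppose that $u$ is a unit vector and every $Q_i$ contains points $p_i^\pm$ with $\pm u^\top p_i^\pm\ge\gamma>0$. Then both members of some $\gamma$-opposite pair interpolate the data.*

*Proof.* At $x_j$, every affine piece is at most $F_j$, and piece $j$ equals $F_j$. The subdifferential of a finite maximum of affine functions is the convex hull of the active slopes, and these lie in $B$. For the last assertion, apply the construction to $(p_i^+)$ and to $(p_i^-)$. ∎

The next lemma is a variant of the theorem of [2] in which some values have already been fixed.

**Lemma 2 (Prescribed volumes).** *Let $\Omega\subset B$ be a ball of positive radius in a nonzero subspace $H$, and let $\mu$ be the uniform probability measure on $\Omega$. Let data indexed by $I$ and new points $x_j$, $j\in J$, be given. Assume that all the points have distinct orthogonal projections onto $H$.*

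*If $w>0$ and $|J|w<1$, there are values $F_j$, $j\in J$, for which every new cell has measure $w$. Every old cell loses measure at most $|J|w$.*

*Proof.* For $F=(F_j)_{j\in J}$, define the continuous function
$$\Psi(F):=\int_\Omega\max_{i\in I\cup J}\{p^\top x_i-F_i\}\,d\mu(p)+w\sum_{j\in J}F_j .$$
Put $t:=\max\{0,\max_{j\in J}(-F_j)\}$. The integrand is at least $t-C$, with $C$ independent of $F$. Hence
$$\Psi(F)\ge-C+(1-|J|w)\,t+w\sum_{j\in J}(F_j+t).$$
Since $t\ge0$ and $F_j+t\ge0$, the sublevel sets of $\Psi$ are bounded. Thus $\Psi$ has a minimizer.

The projections are distinct, so ties in the maximum have measure zero. Dominated convergence gives $\partial\Psi/\partial F_j=w-\mu(Q_j)$, which vanishes at the minimizer. Finally, a point can leave an old cell only if it belongs to a new one. ∎

### 2.3 Standard Facts

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^n$, and write $h_Q(u):=\max_{p\in Q}p^\top u$.

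- **(F1) Urysohn's inequality** [19]. Every convex body $Q\subset\mathbb R^n$ satisfies $\int h_Q\,d\sigma\ge(\operatorname{vol}Q/\operatorname{vol}B)^{1/n}$.
- **(F2) Concentration** [11, Section 5.1]. If $\varphi$ is $1$-Lipschitz on the sphere and $t>0$, then $\sigma\{\varphi<\int\varphi\,d\sigma-t\}\le e^{-(n-1)t^2/2}$.
- **(F3) Centroids** [19]. An $m$-dimensional convex body $C$ with centroid $c$ satisfies $c-C\subset m(C-c)$.
- **(F4) Goldstein's descent inequality** [7]. A Lipschitz function satisfies $f(x)-\inf f\ge\varepsilon\operatorname{dist}(0,\partial_\varepsilon f(x))$.

## 3 A Lower Bound on the Number of Rounds

The resisting oracle keeps the volume of every cell large. It chooses the direction $u$ only after the last round, when concentration provides one hyperplane that cuts deeply through all the cells. Define
$$\gamma(n,r,N):=(N+1)^{-r/n}-\sqrt{\frac{2\ln(5rN)}{n-1}}.$$

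**Theorem 1 (Indistinguishable opposite functions).** *If $\gamma(n,r,N)>0$, then every $(r,N)$-method confuses some $\gamma(n,r,N)$-opposite pair.*

*Proof.* Start with the datum $(0,0)$, whose cell is $B$. Let $\mu$ be the uniform probability measure on $B$, and put $w_\ell:=(N+1)^{-\ell}$. We maintain the property that every cell has measure at least $w_\ell$ after round $\ell$.

In round $\ell$, answer repeated points as before. Answer the new points by Lemma 2 with $\Omega=B$ and $w=w_\ell$, which is allowed because $Nw_\ell<1$. New cells have measure $w_\ell$. Old cells retain measure at least
$$w_{\ell-1}-Nw_\ell=w_\ell.$$
All cells are nonempty, so by Lemma 1 the answers given so far come from a function in $\mathcal F_n$.

At the end there are at most $rN+1$ cells, each of measure at least $w_r$. By (F1),
$$\int h_{Q_i}\,d\sigma\ge(N+1)^{-r/n}\qquad\text{for every }i.$$
Each $h_{Q_i}$ is $1$-Lipschitz because $Q_i\subset B$.

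Draw $u$ from $\sigma$. By (F2), each of the events
$$h_{Q_i}(u)<\gamma(n,r,N),\qquad h_{Q_i}(-u)<\gamma(n,r,N)$$
has probability at most $1/(5rN)$. Their union has probability at most $2(rN+1)/(5rN)<1$.

Fix $u$ outside this union. Lemma 1 gives an opposite pair that interpolates all the answers. By induction on the rounds, the method makes exactly the recorded queries on either member of the pair. ∎

**Corollary 1 (Cost of consistency).** *Every $\delta$-consistent $(r,N)$-method satisfies*
$$(N+1)^{-r/n}\le\delta+\sqrt{\frac{2\ln(5rN)}{n-1}}\tag{3.1}$$
*and*
$$r\ln(N+1)\ge\frac{(1-\delta)^2}{25}\,n.\tag{3.2}$$

*Proof.* Theorem 1 and (2.1) give $\gamma(n,r,N)\le\delta$, which is (3.1).

Put $\kappa:=r\ln(N+1)/n$. Since $5rN\le(N+1)^{4r}$ and $n-1\ge n/2$,
$$\gamma(n,r,N)\ge e^{-\kappa}-4\sqrt\kappa\ge1-5\sqrt\kappa.\tag{3.3}$$
This gives (3.2). ∎

In particular, a fixed stencil of polynomial size has worst-case error at least $1-O(\sqrt{\ln n/n})$. This covers the minimal-norm element of the convex hull of polynomially many discrete gradients whose evaluation points are fixed in advance.

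**Remark 1 (Random bits).** Suppose a method uses a random seed of $b$ bits. Running all seeds together gives an $(r,2^bN)$-method. If $\delta<\gamma(n,r,2^bN)$, every seed fails on at least one member of the pair from Theorem 1. Success probability greater than $1/2$ on every $f\in\mathcal F_n$ therefore requires
$$r\ln(2^bN+1)\ge(1-\delta)^2n/25.$$
For fixed $\delta$, a one-round formula of polynomial size thus needs $\Omega(n)$ random bits.

## 4 Fixed Stencils and the Consistency Assumption

Theorem 1 gives no information when $\ln N$ is large compared with $n$. For one round, a different construction applies to stencils of every size. We then combine the hard functions into a single counterexample to (A2).

### 4.1 A Lower Bound at High Accuracy

For $n\ge4$, define
$$\gamma_1(n,N):=\frac{(N+1)^{-4/\lfloor n/4\rfloor}}{64n^4}.$$

**Theorem 2 (Stencils of arbitrary size).** *If $n\ge4$, every $(1,N)$-method confuses some $\gamma_1(n,N)$-opposite pair.*

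*Proof.* Put $k:=\lfloor n/4\rfloor$, $m:=2k$ and $M:=N+1$. Enlarge the stencil to a set of $M$ distinct points $x_0=0,x_1,\dots,x_N$. Write $V(d_1,\dots,d_k)$ for the $k$-dimensional volume of the parallelotope spanned by $d_1,\dots,d_k$.

Let $\chi_\nu$ denote the norm of a standard Gaussian vector in $\mathbb R^\nu$. For $\nu\ge k+1$,
$$\mathbb E\chi_\nu^{-k}\le\mathbb E\chi_{k+1}^{-k}=\frac{2^{-k/2}\sqrt\pi}{\Gamma((k+1)/2)}\le2.\tag{4.1}$$

*Step 1: a projection that preserves volumes.* Let $G$ be an $m\times n$ standard Gaussian matrix, and let $d_1,\dots,d_k$ be linearly independent. By Gram–Schmidt orthogonalization, the ratio
$$Z:=V(Gd_1,\dots,Gd_k)/V(d_1,\dots,d_k)$$
is distributed as a product of independent variables $\chi_{k+1},\dots,\chi_{2k}$. By (4.1) and Markov's inequality, $\mathbb P(Z\le t^k)\le2^kt^{k^2}$.

Take $t:=M^{-2/k}/8$. There are at most $M^{2k}$ tuples of the form $(x_{j_1}-x_i,\dots,x_{j_k}-x_i)$. The probability that some linearly independent tuple has $Z\le t^k$ is therefore at most $2^k8^{-k^2}\le1/4$. Also,
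$$\mathbb P(\|G\|>n)\le\mathbb E\|G\|_F^2/n^2=m/n\le1/2.$$
Almost surely, $G$ has rank $m$ and the points $Gx_i$ are distinct.

Fix such a $G$ outside both exceptional events. Let $H$ be its row space and $\pi$ the orthogonal projection onto $H$. Since $G=G\pi$ and $\|G\|\le n$, all the tuples above satisfy
$$V(\pi d_1,\dots,\pi d_k)\ge\Big(\frac{M^{-2/k}}{8n}\Big)^kV(d_1,\dots,d_k).\tag{4.2}$$
This remains true when the individual vectors are rescaled.

*Step 2: each cell is thin in few directions.* Let $\Omega$ be the ball of radius $1/2$ about $0$ in $H$. Apply Lemma 2 with $w=1/M$. This gives values $F_i$ for which every $C_i:=Q_i\cap\Omega$ has relative volume $1/M$. Since $\Omega$ contains a cube of side $m^{-1/2}$,
$$\operatorname{vol}_m C_i\ge m^{-k}/M.\tag{4.3}$$

Fix $i$, and let $c_i$ be the centroid of $C_i$. For $j\ne i$, put
$$s_j:=F_j-F_i-c_i^\top(x_j-x_i),\qquad a_j:=(x_j-x_i)/s_j.$$
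Here $s_j>0$, because $c_i$ is interior to $C_i$ in $H$ and $\pi(x_j-x_i)\ne0$. With this notation,
$$Q_i=\{p\in B:\ a_j^\top(p-c_i)\le1\text{ for all }j\ne i\}.\tag{4.4}$$
By (F3), each function $a_j^\top(p-c_i)$ takes values in $[-m,1]$ on $C_i$.

Take linearly independent $a_{j_1},\dots,a_{j_k}$. Their projections are independent by (4.2). The set $C_i$ lies in the orthogonal product of two sets:

- a parallelotope of volume $(m+1)^k/V(\pi a_{j_1},\dots,\pi a_{j_k})$ in the span of these projections;
- a $k$-dimensional ball of radius $1/2$, whose volume is at most $1$.

Thus (4.3) gives $V(\pi a_{j_1},\dots,\pi a_{j_k})\le Mn^{2k}$. By (4.2),
$$V(a_{j_1},\dots,a_{j_k})\le\Lambda^k,\qquad\Lambda:=8n^3M^{3/k}.\tag{4.5}$$

It follows that all the $a_j$ lie within distance $\Lambda$ of a subspace $L_i$ of dimension at most $k-1$. Otherwise we could choose $k$ of them successively, each at distance greater than $\Lambda$ from the span of its predecessors. This would contradict (4.5).

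*Step 3: a common transversal direction.* The subspace $W_i:=H^\perp\cap L_i^\perp$ has dimension at least $n-2k-(k-1)\ge k+1$. Let $\xi$ be a standard Gaussian vector in $H^\perp$.

By (4.1), the probability that the projection of $\xi$ onto some $W_i$ has norm less than $M^{-1/k}/8$ is at most $2\cdot8^{-k}\le1/4$. Also, $\mathbb P(\|\xi\|>n)\le1/n\le1/4$. Hence there are unit vectors $u\in H^\perp$ and $z_i\in W_i$ with
$$u^\top z_i\ge\frac{M^{-1/k}}{8n}\qquad\text{for every }i.$$

Set $p_i^\pm:=c_i\pm z_i/\Lambda$. These points lie in $B$. Since $z_i\perp L_i$, the vectors $a_j$ associated with $i$ satisfy $|a_j^\top z_i|\le\Lambda$. Thus $p_i^\pm\in Q_i$ by (4.4). Finally, $c_i\perp u$, so
$$\pm u^\top p_i^\pm\ge\frac{M^{-1/k}}{8n\Lambda}=\gamma_1(n,N).$$
Lemma 1 completes the proof. ∎

### 4.2 Failure of Asymptotic Consistency

Assumption (A2) of [9] concerns one function at a time. It implies the following for every $x$ and $\delta>0$: discrete gradients computed near $x$, with a small enough discretization parameter, lie within $\delta$ of $\partial_\delta f(x)$. The required smallness may depend on $f$. Our lower bounds also apply to this weaker, nonuniform requirement.

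A **local $(r,N)$-formula** is a family of $(r,N)$-methods $\mathcal A_{y,\lambda}$, indexed by $y\in\mathbb R^n$ and $\lambda>0$, whose queries lie in $B(y,\lambda)$. The discrete gradient of [9], with its auxiliary parameters prescribed, is a local $(1,n+2)$-formula after reparametrizing $\lambda$.

**Corollary 2 (A single convex counterexample).** *Let $n\ge3$ and $\gamma=\gamma(n-1,r,N)$. Alternatively, let $n\ge5$, $r=1$ and $\gamma=\gamma_1(n-1,N)$. Suppose that $0<\gamma'<\gamma$.*

*For every local $(r,N)$-formula there are $f\in\mathcal F_n$, $y_k\to0$ and $\lambda_k\to0$ such that the outputs $v_k$ of $\mathcal A_{y_k,\lambda_k}$ on $f$ satisfy*
$$\operatorname{dist}(v_k,\partial_\varepsilon f(0))\ge\gamma'\qquad\text{for all }k\text{ and all }\varepsilon>0.$$

*Proof.* Choose $\eta\in(0,1)$ with $(1-\eta)\gamma-\eta\ge\gamma'$. Write $x=(x',t)\in\mathbb R^{n-1}\times\mathbb R$. For $k\ge1$, put
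$$t_k:=\eta2^{-k},\qquad y_k:=(0,t_k),\qquad\lambda_k:=t_k^2/16,\qquad\ell_k(t):=t_kt-t_k^2/2.$$

Running $\mathcal A_{y_k,\lambda_k}$ on $(1-\eta)\varphi(x')+\ell_k(t)$ defines an $(r,N)$-method for $\varphi\in\mathcal F_{n-1}$. Apply Theorem 1 or Theorem 2, and choose the sign as in (2.1). We obtain $\varphi_k$ with $\varphi_k(0)=0$, a $1$-Lipschitz function
$$\psi_k(x):=(1-\eta)\varphi_k(x')+\ell_k(t),$$
and a unit vector $u_k\in\mathbb R^{n-1}\times\{0\}$. The output $v_k$ on $\psi_k$ satisfies $v_k^\top u_k\le0$. Every subgradient $g$ of $\psi_k$ satisfies $g^\top u_k\ge(1-\eta)\gamma$.

Pass to an infinite set of indices on which $\|u_k-u_l\|\le\eta$, and let $f:=\sup_k\psi_k$ over this set. Since $\psi_k(0)\le0$, we have $f\in\mathcal F_n$. For $l\ne k$,
$$\psi_k(y_k)-\psi_l(y_k)=(t_k-t_l)^2/2\ge t_k^2/8=2\lambda_k.$$
Hence $f=\psi_k$ on $B(y_k,\lambda_k)$, and the output on $f$ is $v_k$.

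For all $k,l$, all $x$ and all $s\ge0$, we have $\psi_l(x-su_k)\le\psi_l(x)-s\gamma'$. The same inequality therefore holds for $f$. So every subgradient $g$ of $f$ satisfies $g^\top u_k\ge\gamma'$, while $v_k^\top u_k\le0$. ∎

## 5 Computation of an Approximate Goldstein Subgradient

We now match the lower bounds. The main observation is that a batch of values answers a multiple-choice question about a subgradient, provided that the base point moves to the winning trial point.

**Lemma 3 (Selection).** *Let $f\in\mathcal F_n$, $y\in\mathbb R^n$, $h>0$ and $\eta\ge0$. Given finitely many $s_i\in B$ and $b_i\in\mathbb R$, let $i^*$ maximize $f(y+hs_i)/h-b_i$, and put $y^+:=y+hs_{i^*}$. Then, for every $z\in B(y^+,\eta h)$ and $g\in\partial f(z)$,*
$$g^\top s_i-b_i\le g^\top s_{i^*}-b_{i^*}+2\eta\qquad\text{for all }i.$$

*Proof.* Convexity and the Lipschitz bound give
$$f(y+hs_i)\ge f(z)+g^\top(y+hs_i-z)\ge f(y^+)+h\,g^\top(s_i-s_{i^*})-2\eta h.$$
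The choice of $i^*$ gives $f(y+hs_i)-f(y^+)\le h(b_i-b_{i^*})$. Combining the two inequalities proves the claim. ∎

**Corollary 3 (Size of a consistent stencil).** *For $n\ge4$ and $\delta\in(0,1)$,*
$$\max\Big\{e^{(1-\delta)^2n/25},\ (64n^4\delta)^{-\lfloor n/4\rfloor/4}\Big\}-1\le S(n,\delta)\le(3/\delta)^n.$$
*In particular, $\ln(S(n,\delta)+1)=\Theta(n\ln(1/\delta))$ for $\delta\le n^{-8}$, with absolute constants.*

*Proof.* The lower bounds follow from (3.2) and from Theorem 2 with (2.1).

For the upper bound, let $\{s_i\}\subset B$ be a $\delta$-net of $B$ with at most $(3/\delta)^n$ points. Apply Lemma 3 with $y=x$, $h=\varepsilon$, $\eta=0$ and $b_i=\|s_i\|^2/2$. Every $g\in\partial f(y^+)$ satisfies $\|g-s_{i^*}\|\le\min_i\|g-s_i\|\le\delta$, so we return $s_{i^*}$.

The last assertion follows because $64n^4\le n^7\le\delta^{-7/8}$ in the stated range. ∎

For smaller batches, we refine the estimate over many rounds. Suppose that $\mathbb R^n=E_1\oplus\dots\oplus E_q$ is an orthogonal decomposition and $\alpha\in(0,1)$. Suppose also that sets $D_l\subset E_l\cap B$, each with at most $N-1$ elements, satisfy
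$$\max_{s\in D_l}s^\top w\ge\alpha\|w\|\qquad\text{for all }w\in E_l.\tag{5.1}$$

**Algorithm 1 (Subgradient pursuit).**

**Input:** $x$, $\varepsilon$, $\delta$, and sets $D_1,\dots,D_q$ satisfying (5.1).

1. Set $y:=x$, $h:=\varepsilon/2$, $v:=0$, $\rho:=1$ and $K:=\lceil(1+\alpha)q/\alpha\rceil$.
2. If $\rho\le\delta$, return $v$ and $y$.
3. Begin a stage. Replace $\rho$ by $\rho/\sqrt{1+\alpha}$, and set
$$\tau:=\frac{\alpha\rho}{\sqrt q},\qquad\tau':=\frac{\tau}{\sqrt{1+\alpha}},\qquad\eta:=\frac{\tau-\tau'}4,\qquad l:=1,\qquad c:=0.$$
4. While $l\le q$ and $c<K$, perform the following round.
   - Evaluate $f$ at $y$ and at $y+hs$ for all $s\in D_l$.
   - Let $s^*$ maximize $\Delta(s):=(f(y+hs)-f(y))/h-v^\top s$ over $D_l$.
   - If $\Delta(s^*)>\tau-2\eta$, set $y:=y+hs^*$, $v:=v+\tau's^*$ and $c:=c+1$. Otherwise, set $l:=l+1$.
   - Set $h:=\eta h/2$.
5. Go to Step 2.

**Proposition 1 (Correctness and number of rounds).** *For $f\in\mathcal F_n$, Algorithm 1 returns $y\in B(x,\varepsilon)$ and $v$ with $\partial f(y)\subset B(v,\delta)$. It uses at most $N$ evaluations per round, and at most*
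$$\Big\lceil\frac{2\ln(1/\delta)}{\ln(1+\alpha)}\Big\rceil\cdot\frac{(1+2\alpha)q}{\alpha}\tag{5.2}$$
*rounds.*

*Proof.* The first factor in (5.2) is the number of stages. Every round increases $l$ or $c$, so a stage has at most $K+q-1\le(1+2\alpha)q/\alpha$ rounds.

Since $\eta\le1$, the successive balls $B(y,2h)$ are nested. The final point $\bar y$ therefore lies in $B(x,\varepsilon)$, and in the ball $B(y^+,\eta h)$ of every round, where $y^+$ is the base point after that round.

Fix $g\in\partial f(\bar y)$. In each round, apply Lemma 3 to the vector $0$ with offset $0$ and the vectors $s\in D_l$ with offsets $v^\top s+\tau-2\eta$. There are two cases.

- If the round increases $c$, then $(g-v)^\top s^*\ge\tau-4\eta=\tau'$ before the update. Since $\|s^*\|\le1$, the update decreases $\|g-v\|^2$ by at least $\tau'^2$.
- If the round increases $l$, then $(g-v)^\top s\le\tau$ for all $s\in D_l$. By (5.1), the component of $g-v$ in $E_l$ has norm at most $\rho/\sqrt q$. This component does not change during the rest of the stage.

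We show by induction that $\|g-v\|\le\rho$ at Step 2. Initially this holds because $\|g\|\le1$. After Step 3, the induction hypothesis reads $\|g-v\|^2\le(1+\alpha)\rho^2$.

If the stage ends with $c=K$, the squared error has decreased by at least $K\tau'^2\ge\alpha\rho^2$. If it ends with $l=q+1$, all $q$ components have norm at most $\rho/\sqrt q$. In both cases $\|g-v\|\le\rho$. At termination, $\rho\le\delta$. ∎

It remains to choose the sets $D_l$. We use a standard random covering argument.

**Lemma 4 (Direction sets).** *Let $n\to\infty$ and $N\to\infty$, with $\ln N=o(n)$. Then (5.1) can be satisfied with $\alpha\to0$ and*
$$\frac{2q}{\alpha^2}=(1+o(1))\frac n{\ln N}.$$

*Proof.* Put $k_0:=\min\{n,\lceil\ln^2N\rceil\}$, $q:=\lfloor n/k_0\rfloor$ and $k:=\lceil n/q\rceil$. Then $k_0\le k\le2k_0$. Consequently,
$$qk=(1+o(1))n,\qquad\ln N=o(k),\qquad\ln k=o(\ln N).$$
For large $n$, define $a\in(0,1)$ by $(1-a^2)^{k/2}=k^4/N$. Then $a^2=(2+o(1))\ln N/k$.

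On the unit sphere of $\mathbb R^k$, consider a cap $\{s:s^\top w\ge a\}$ with $\|w\|=1$. Its area is at least that of its base. Also, the volume of the unit ball in dimension $k$ is at most twice that in dimension $k-1$. The cap therefore has relative measure at least
$$\frac{(1-a^2)^{k/2}}{2k}=\frac{k^3}{2N}.$$

Take a $1/k$-net of the sphere with at most $(3k)^k$ points, and draw $N-1$ independent uniform unit vectors. The probability that they all miss the cap of some net point is at most $(3k)^ke^{-k^3/4}<1$. Hence some set of $N-1$ vectors satisfies (5.1) in $\mathbb R^k$, with $\alpha:=a-1/k=(1+o(1))a$.

Split the coordinates into $q$ blocks of size at most $k$. Use this set in each block, deleting a coordinate when the block is smaller. Then $2q/\alpha^2=(1+o(1))qk/\ln N$, as required. ∎

**Theorem 3 (Sharp number of rounds).** *Fix $\delta_0\in(0,1)$ and let $n\to\infty$. Suppose that $N=N(n)\to\infty$, $\delta=\delta(n)\in(0,\delta_0]$, and $\ln(nN)=o(n\delta^2)$. Then*
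$$R(n,N,\delta)=(1+o(1))\,\frac{n\ln(1/\delta)}{\ln N}.$$
*In particular, this holds for every fixed $\delta\in(0,1)$ when $N\to\infty$ and $\ln N=o(n)$.*

*Proof.* Use the sets of Lemma 4 in Algorithm 1. Since $\alpha\to0$ and $\delta\le\delta_0$, the bound (5.2) equals $(1+o(1))\,2q\ln(1/\delta)/\alpha^2$. This proves the upper bound.

Put $r:=R(n,N,\delta)$. For large $n$, the hypotheses give $\delta\ge n^{-1/2}$, so the upper bound gives $r\le n^2$. The square root in (3.1) is therefore $o(\delta)$. Taking logarithms in (3.1) yields
$$r\ln(N+1)\ge n\big(\ln(1/\delta)-o(1)\big).$$
Since $\ln(1/\delta)\ge\ln(1/\delta_0)>0$ and $\ln(N+1)\sim\ln N$, the lower bound follows. ∎

**Remark 2 (Scope of the upper bound).** Algorithm 1 approximates the whole subdifferential at a point that it also returns. In the regime of Theorem 3, this stronger task has the same leading cost as approximating any element of the Goldstein subdifferential. The algorithm needs exact values at rapidly shrinking scales, so we do not propose it for floating-point use.

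## 6 Consequences for Approximate Goldstein Stationarity

A method might try to find a stationary point without ever producing a consistent vector. The next theorem shows that the order of the number of rounds remains the same.

Let $\mathcal F_n^0$ consist of the functions $f\in\mathcal F_n$ whose initial level set $\{x:f(x)\le f(0)\}$ lies in $B$. These functions satisfy the Lipschitz and level-set assumptions (A1) and (A3) of [9].

**Theorem 4 (Rounds needed for stationarity).**

*(i) If $r\ln(N+1)\le n/400$, then for every $(r,N)$-method there is $f\in\mathcal F_n^0$ on which its output $x$ satisfies*
$$\operatorname{dist}(0,\partial_\varepsilon f(x))\ge\frac16\quad\text{for all }0<\varepsilon\le\frac1{26},\qquad f(x)-\min f\ge\frac1{156}.$$

*(ii) Fix $\varepsilon,\delta\in(0,1)$, and let $n,N\to\infty$ with $\ln N=o(n)$. There is a method with $O_{\varepsilon,\delta}(n/\ln N)$ rounds of at most $N$ points whose output $x$ satisfies, for every $f\in\mathcal F_n^0$,*
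$$f(x)-\min f\le\varepsilon\delta,\qquad\operatorname{dist}(0,\partial_\varepsilon f(x))\le\delta.$$

*Proof.* **(i)** Running the method on $\max\{\varphi,\|\cdot\|-1\}$ defines an $(r,N)$-method for $\varphi$. By (3.3) and Theorem 1, it confuses a $3/4$-opposite pair $f_\pm$ with direction $u$. Let $x$ be the common output. Exchanging the two functions and replacing $u$ by $-u$ if necessary, assume that $x^\top u\ge0$. Set
$$f:=\max\{f_+,\|\cdot\|-1\}\in\mathcal F_n^0.$$
It suffices to treat $\varepsilon=1/26$.

If $\|x\|<6/13$, every $z\in B(x,\varepsilon)$ satisfies $f_+(z)\ge-\|z\|>\|z\|-1$. Thus $g^\top u\ge3/4$ for all $g\in\partial_\varepsilon f(x)$.

Otherwise, put $e:=x/\|x\|$ and $w:=u+e/2$. Then $\|w\|\le3/2$ and $e^\top w\ge1/2$. Every subgradient $g$ of $f_+$ satisfies $g^\top w\ge3/4-1/2=1/4$. For $z\in B(x,\varepsilon)$,
$$\Big\|\frac z{\|z\|}-e\Big\|\le\frac{2\varepsilon}{\|x\|}\le\frac16,\qquad\text{so}\qquad\frac{z^\top w}{\|z\|}\ge\frac14.$$
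Hence every $g\in\partial_\varepsilon f(x)$ satisfies $g^\top w\ge1/4$, and so $\|g\|\ge1/6$.

In both cases, the bound on the objective gap follows from (F4).

**(ii)** Put $\xi:=\varepsilon\delta$. Algorithm 1, called at $x\in B$ with radius and tolerance $\xi/8$, returns $v$ with $\|v\|\le2$ and
$$f(z)\ge f(x)+v^\top(z-x)-\xi/2\qquad\text{for all }z\in B.$$
Starting from $0$, take $T:=\lceil16/\xi^2\rceil$ projected subgradient steps on $B$, using these vectors and step size $1/(2\sqrt T)$.

For a minimizer $x^*\in B$, telescoping the squared distances gives
$$\frac1T\sum_{j=0}^{T-1}v_j^\top(x_j-x^*)\le\frac2{\sqrt T}\le\frac\xi2.$$
The average iterate therefore has objective gap at most $\xi$, and (F4) gives the stationarity bound. By Proposition 1 and Lemma 4, each of the $T$ calls takes $O_\xi(n/\ln N)$ rounds. ∎

**Remark 3 (Application to discrete-gradient methods).** Fix any deterministic rules for the free choices in [9], including the matrix parameter and the sampling directions. Count each discrete gradient and each separate trial value as one round, with $N=n+2$. Part (i) then shows that $\Omega(n/\ln n)$ such rounds are needed on $\mathcal F_n^0$, even at a small constant accuracy. With exact subgradients, the argument of part (ii) uses a number of calls independent of $n$. There is no conflict with the theorems of [9], which assume consistency and give no such complexity bound.

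## 7 Conclusions

For convex Lipschitz functions, no deterministic stencil of subexponential size can guarantee that its output lies near the Goldstein subdifferential. Asymptotically, such a stencil does no better in the worst case than returning zero.

Adaptivity restores consistency. At fixed error $\delta$, with growing subexponential batches of size $N$, the required number of rounds is $(1+o(1))\,n\ln(1/\delta)/\ln N$. A uniform guarantee replacing the consistency assumption of [9] must therefore use randomness, very large stencils, many successive rounds, or more structure than convexity.

Two questions remain open here. Corollary 3 does not give the exact exponent of $1/\delta$ for fixed stencils. Theorem 4 does not give the optimal dependence on the stationarity tolerances.
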